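# Size-Independent Stabilization of Analytic Graph Symmetric Systems via Periodic Graph Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamics of a graph symmetric system are functions, called symbols, of a graph matrix. They may couple every pair of nodes, while the controller can only pass messages along edges. We ask how many hops per time step are needed to stabilize such a system on all normalized undirected graphs, with constants independent of the network. For real-analytic symbols, the answer turns on whether they are algebraic. If the model is minimal at one graph frequency and has a transcendental Markov parameter, then periodic graph filters approach the best centralized decay rate at *any* positive hop rate. This covers multivariable output feedback and, under two nondegeneracy conditions, sampled-data networks with any sampling period. For scalar subsystems with state feedback and algebraic symbols, we give an exact formula for the best decay rate of graph filters at each positive integer hop rate. When these scalar symbols are polynomials, the formula is explicit, and no nonlinear or node-dependent controller with the same hop rate does better. The results concern decay rates, and the transients may be large.

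## 1 Introduction

Yang, Gama, Sojoudi and Matni [1] introduced graph symmetric systems (GSSs), whose dynamics share their eigenvectors with a graph matrix. They proved that the centralized linear quadratic regulator (LQR) of a GSS is a graph filter. On $N$ nodes this filter may need $N-1$ rounds of communication per step, so they truncate it and certify stability by a small-gain test. With few taps the test often fails, and they call for more flexible methods in that regime.

A failed test does not show that communication is insufficient. The underlying question is how many hops stabilization really requires as the network grows. One might expect dense plants to be the hard case, since their disturbances outrun every message. We show that a broad class of dense plants needs almost no communication, while sparse plants can need arbitrarily much.

*Contributions:* We fix real-analytic symbols and let the graph vary. Let $\rho_r$ be the best decay rate that graph filters with $r$ hops per step guarantee on all graphs, and let $\rho_c$ be the centralized limit.

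- If the model is minimal at one frequency and has a transcendental Markov parameter, then $\rho_r=\rho_c$ for every $r>0$ (Theorem 1). Subsystems may be multivariable and use output feedback. Corollary 2 applies this to sampled-data networks.
- For scalar state feedback with algebraic symbols and a nonzero input symbol, we compute $\rho_r$ for every integer $r\ge1$ (Theorem 5). The two theorems thus determine these rates for every actuated analytic GSS in the scalar setting of [1].
- For scalar polynomial symbols, the same value limits all deterministic $r$-hop controllers, including the graph neural networks that motivated [1] (Corollary 6).

The time-invariant filters of [1] cannot replace our periodic ones. On a family where one hop always suffices, they need unboundedly many taps (Proposition 7).

*Related work:* Decoupling by spatial frequency goes back to spatially invariant and decomposable systems [2, 3]. For locally coupled plants on graphs of subexponential growth, Shin et al. [4] and Zhou and Matias [5] obtain size-independent guarantees by truncation. They prove near-optimal LQR cost, which we do not, but they require a communication radius that is large in terms of the plant. Ballotta et al. [6] study how delays limit spatially invariant control. Convex formulations [7, 8] require messages to keep up with the plant, which is impossible for the dense plants considered here.

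Signaling through the plant by periodic feedback is a classical way to remove decentralized fixed modes [9, 10], and periodic feedback also helps in robust stabilization [11]. The decentralized results treat one finite network and give no bounds uniform in its size. Corollary 6 shows that such bounds need not exist. Graph neural network controllers for LQR are studied in [12].

Our main tool, Proposition 4, draws on complex analysis. The link between algebraicity and extremal functions is due to Sadullaev [13] and was developed by Harvey and Lawson [14]. We also use a counting argument of Bishop, as adapted by Harvey, Lawson and Wermer [15]. We prove the local statement that we need in full.

*Notation:* We write $\Sigma=[-1,1]$, and $\|f\|_E$ for the supremum norm on $E$. The real polynomials of degree at most $r$ form the space $\mathcal P_r$. An analytic function $f$ is *algebraic* if $Q(\lambda,f(\lambda))\equiv0$ for some nonzero polynomial $Q$, and *transcendental* otherwise.

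## 2 The Uniform Stabilization Problem for Graph Symmetric Systems

A graph matrix description (GMD) is a real symmetric $N\times N$ matrix $S$ whose off-diagonal entries are supported on the edges of a graph. We always normalize so that $\|S\|\le1$. If $S=\sum_i\lambda_iv_iv_i^\top$ is an orthonormal eigendecomposition and $H$ is a matrix function on $\Sigma$, put
$$H(S)=\sum_i v_iv_i^\top\otimes H(\lambda_i).$$
The supremum of $\|H(S)\|$ over all GMDs is $\|H\|_\Sigma$.

**Definition 1 (Analytic GSS).** An analytic GSS is a triple $(A,B,C)$ of real-analytic matrix functions on $\Sigma$, with $A$ of size $n\times n$. On a graph with GMD $S$ it defines the plant
$$x(t+1)=A(S)x(t)+B(S)u(t)+w(t),\qquad y(t)=C(S)x(t).$$

The setting of [1] has scalar symbols $A=a$, $B=b$ and $C=1$. Fixing the symbols means that the same physical law acts on networks of every size.

**Definition 2 ($r$-hop graph filter).** For real $r>0$, an $r$-hop graph filter is a controller
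$$u(t)=\sum_{s=0}^tP_{t,s}(S)\,y(s),\qquad \deg P_{t,s}\le r(t-s+1),\tag{1}$$
where the $P_{t,s}$ are real polynomial matrices independent of $S$. We call it *periodic* if it discards its data and restarts every $T$ steps, for some $T$.

The degree bound says that messages travel $r$ hops per step. A controller *achieves the rate* $\rho$ if there is a constant $c_0$ such that, for $w=0$,
$$\|x(t)\|\le c_0\rho^t\|x(0)\|\quad\text{for all }N,\ S,\ x(0),\ t.\tag{2}$$
Let $\rho_r$ be the infimum of the rates achieved by $r$-hop graph filters.

Let $\rho_c$ be the largest modulus of an uncontrollable or unobservable eigenvalue of $(A,B,C)(\lambda)$ over $\lambda\in\Sigma$. Throughout, a maximum over the empty set is zero. No controller, even a centralized one, achieves a rate below $\rho_c$.

**Remark 1.** Under (1) and with $w=0$, we have $x(t)=X_t(S)x(0)$ for an analytic function $X_t$, which we call a *response*. If $\|X_T\|_\Sigma\le\rho^T$ for one $T\ge1$, then restarting every $T$ steps achieves the rate $\rho$. If also $\rho<1$, the LQR cost per node under unit white noise and bounded weights is bounded independently of the graph. Indeed, the state at multiples of $T$ follows a uniform contraction driven by a fixed bounded filter of the noise.

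## 3 Centralized Decay Rates for Transcendental Systems

### 3.1 Main Result

**Assumption 1.** The triple $(A,B,C)(\lambda)$ is controllable and observable for at least one $\lambda\in\Sigma$. Some entry of some Markov parameter $CA^kB$, $k\ge0$, is transcendental.

In the scalar setting, this says that $b\not\equiv0$ and that $a$ or $b$ is transcendental.

**Theorem 1.** *For an analytic GSS satisfying Assumption 1,*
$$\rho_r=\rho_c\qquad\text{for every real }r>0.$$
*Every rate $\rho>\rho_c$ is achieved by a periodic $r$-hop graph filter. In particular, if the model is also stabilizable and detectable at every $\lambda\in\Sigma$, a single one-hop controller stabilizes it uniformly on all graphs.*

Transcendental symbols are what sampling normally produces.

**Corollary 2 (Sampled-data networks).** *Let $A_c,B_c,C$ be real polynomial matrices. Sample the network $\dot x=A_c(S)x+B_c(S)u$, $y=C(S)x$ with a zero-order hold and any period $\tau>0$. Suppose that the characteristic polynomial of $A_c(\lambda)$ depends on $\lambda$, and that the sampled model is minimal at some $\lambda\in\Sigma$. Then the sampled system has $\rho_r=\rho_c$ for every $r>0$.*

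*Proof.* The sampled symbols are entire, and $A=e^{\tau A_c}$. Suppose that all Markov parameters were algebraic. Choose $n$ rows of the observability matrix and $n$ columns of the controllability matrix that form generically invertible matrices $O$ and $W$. Then $W^{-1}AW=(OW)^{-1}(OAW)$ has algebraic entries. The coefficients of the characteristic polynomial of $A$ are therefore algebraic and entire, hence polynomials.

It follows that every eigenvalue of $A_c(\lambda)$ has real part at most $O(\log|\lambda|)$ as $\lambda\to\infty$ in $\mathbb C$. A leading Puiseux term $c\lambda^\gamma$ with $\gamma>0$ would violate this on a suitable ray and branch. So the eigenvalues are bounded and the characteristic polynomial of $A_c$ is independent of $\lambda$, a contradiction. Theorem 1 now applies. ∎

### 3.2 The Plant as a Graph Filter

A network evolving under a matrix $M(S)$ applies one more power of $M$ at every step. After recording $k$ steps and communicating for $k$ rounds, the nodes can apply any polynomial $Q(S,M(S))$ of degree $k$. They obtain about $k^2/2$ taps from $k$ rounds. We first choose $M$ by purely local feedback, and then show that these taps approximate analytic filters faster than any exponential.

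Let $U$ be the interior of an ellipse with foci $\pm1$, thin enough that the symbols are holomorphic near $\overline U$.

**Lemma 3.** *Under Assumption 1, there is a real time-invariant compensator, independent of $\lambda$, whose closed-loop matrix $M(\lambda)$ has size $\ell=2n+1$ and characteristic polynomial $\chi(\lambda,z)$ with the following properties.*

*(a) Some coefficient of $\chi$ is transcendental.*

*(b) For some $\lambda_0\in U\setminus\Sigma$ and some $z_0$, we have $\chi(\lambda_0,z)=(z-z_0)^\ell$ and $\partial_\lambda\chi(\lambda_0,z_0)\ne0$.*

*Proof.* At a frequency where the model is minimal, some constant real $K_0$ makes $A_0=A+BK_0C$ cyclic [16]. The single-input, single-output system $(A_0,B\beta,\gamma^\top C)$ is then minimal at that frequency for generic real vectors $\beta,\gamma$.

The Markov parameters of $(A,B,C)$ are polynomials in those of $(A_0,B,C)$. Hence one of the latter, say $H$, has a transcendental entry. Modulo algebraic functions, $(\beta,\gamma)\mapsto\gamma^\top H\beta$ is a nonzero bilinear map, so $\gamma^\top H\beta$ is transcendental for generic $\beta,\gamma$. Fix vectors with both properties.

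Write the resulting transfer function as $\chi_1/\chi_0$, with $\chi_0=\det(zI-A_0)$. The coefficients of $\chi_0,\chi_1$ are not all algebraic, and the ratio depends on $\lambda$. The two polynomials are coprime outside a discrete set of frequencies. Choose a real $\lambda_0\in U\setminus\Sigma$ where they are coprime, and a real $z_0$, such that
$$(\chi_1\partial_\lambda\chi_0-\chi_0\partial_\lambda\chi_1)(\lambda_0,z_0)\ne0.\tag{3}$$

Put $\chi_i^0=\chi_i(\lambda_0,\cdot)$. Solve $d\chi_0^0-e\chi_1^0=(z-z_0)^\ell$ with $\deg e<n$ and $d$ monic of degree $n+1$. For real $\sigma$, realize the compensator $(e+\sigma\chi_0^0)/(d+\sigma\chi_1^0)$ with $n+1$ states. It gives
$$\chi=(d\chi_0-e\chi_1)+\sigma(\chi_1^0\chi_0-\chi_0^0\chi_1).$$
By (3), property (b) holds for all but one $\sigma$.

If (a) failed for two values of $\sigma$, both bracketed polynomials would have algebraic coefficients. They determine $\chi_0,\chi_1$ through a linear system with determinant $-(z-z_0)^\ell$. So $\chi_0,\chi_1$ would have algebraic coefficients, a contradiction. ∎

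**Proposition 4 (Superexponential approximation).** *Let $M$ be as in Lemma 3. For every $\varepsilon>0$ there is a constant $c_\varepsilon$ with the following property. If $f$ is bounded and holomorphic on $U$ and real on $\Sigma$, then for every $k$ there is a real polynomial $Q$ of total degree at most $k$ such that*
$$\|f(\lambda)I-Q(\lambda,M(\lambda))\|_\Sigma\le c_\varepsilon\,\varepsilon^k\|f\|_U .$$

*Proof.* See Appendix A. ∎

### 3.3 Construction of the Controller

*Proof of Theorem 1.* Fix $\rho_c<\rho'<\rho$. Each node runs the compensator of Lemma 3, which needs no communication, and adds a correction $\tilde u$ to the resulting input. At each frequency,
$$\xi(t+1)=M\xi(t)+\bar B\tilde u(t),\qquad y(t)=\bar C\xi(t),\qquad \xi(0)=(x(0),0).$$

*A centralized target.* The model $(A/\rho',B,C)$ is stabilizable and detectable on $\Sigma$. Its Riccati feedback and observer gains are continuous in $\lambda$, so we may approximate them by polynomials. This gives an observer-based controller for $(A,B,C)$, holomorphic near $\overline U$, with closed-loop spectral radius below $\rho'$ on $\Sigma$. By compactness, it yields $\|x(T)\|\le c_1\rho'^T\|x(0)\|$ on $\Sigma$.

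We reproduce this controller by letting $\tilde u$ be its output minus that of the local compensator. Since the plant is strictly causal, we can solve the loop in terms of the free outputs $\bar CM^s\xi(0)$:
$$\tilde u(t)=\sum_{s\le t}H_{t-s}\,\bar CM^s\xi(0).$$
Here $H_t$ is the impulse response of a finite-dimensional system with coefficients holomorphic near $\overline U$. Thus $\|H_t\|_U$ grows at most exponentially.

Substitute this into the formula for $\xi(T)$, and reduce the powers of $M$ by the Cayley–Hamilton theorem. We obtain
$$\xi(T)=M^T\xi(0)+\sum_{i,j=0}^{\ell-1}M^i\bar B\,\Theta_{ij}\,\bar CM^j\xi(0),\qquad \|\Theta_{ij}\|_U\le c_2^T,$$
where the $\Theta_{ij}$ are holomorphic and real on $\Sigma$, and $c_2$ is independent of $T$. The same terminal state is therefore reached by taking $\tilde u(t)=0$ for $t<T-\ell$ and
$$\tilde u(T-1-i)=\sum_{j<\ell}\Theta_{ij}\,y(j),\qquad 0\le i<\ell.\tag{4}$$

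*A distributed approximation.* Let $\delta=\min(r,1)/4$ and $k=\lfloor\delta T\rfloor$. Choose $\varepsilon$ with $c_2\varepsilon^\delta<\rho'$. Each scalar term of (4) has the form $f(\lambda)y_\alpha(j)$, where $y_\alpha$ is a component of $y$. Take $Q=\sum_sq_s(\lambda)z^s$ from Proposition 4 and replace this term by
$$\sum_{s=0}^kq_s(\lambda)\,y_\alpha(j+s)=\bar C_\alpha M^jQ(\lambda,M)\xi(0).$$
The equality holds for large $T$, because these outputs precede the first correction.

The new corrections use outputs recorded before time $\ell+k$, and they are applied from time $T-\ell$ onward. Their degree in $\lambda$ is at most $k\le r(T-2\ell-k)$ for large $T$, so they satisfy (1). The replacement changes $\xi(T)$ by $O(c_2^T\varepsilon^k)\|x(0)\|$. Hence
$$\|X_T\|_\Sigma=O(\rho'^T),$$
which is at most $\rho^T$ for large $T$. Remark 1 completes the proof. ∎

By Horner's rule, this controller communicates in only $k\le rT/4$ rounds per period. Its period, memory and message size are independent of the graph.

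## 4 Exact Decay Rates for Algebraic Systems

In this section the subsystems are scalar, $C=1$, the symbols $a,b$ are algebraic, $b\not\equiv0$, and $r\ge1$ is an integer.

### 4.1 Background: Green's Functions on Algebraic Curves

Let $\mathcal X$ be the compact Riemann surface of the field $\mathbb C(\lambda,a,b)$. The given branches of $a$ and $b$ embed $\Sigma$ as an arc in $\mathcal X$. For rational symbols, $\mathcal X$ is the Riemann sphere.

For $q\in\mathcal X$, let $D(q)\ge0$ be the largest pole order at $q$ among the functions $a$, $\lambda^j$ and $b\lambda^j$, $0\le j\le r$. Let $\mathcal R_t$ be the space of meromorphic functions with pole orders at most $tD$. Let $g(\cdot,q)$ be the Green's function of $\mathcal X\setminus\Sigma$ with pole $q$, extended by zero on $\Sigma$. For $f\in\mathcal R_t$ define
$$|f|_t=|f|\,e^{-tG},\qquad G=\sum_qD(q)\,g(\cdot,q),$$
extended continuously across the poles.

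We say that $f\in\mathcal R_t$ *vanishes* at $q$ if $|f|_t(q)=0$. The order of vanishing is $\operatorname{ord}_qf+tD(q)$. We use three standard facts.

- **(F1)** By the maximum principle, $|f|_t\le\|f\|_\Sigma$ on $\mathcal X$.
- **(F2)** At every $q$, the supremum of $|f|_t(q)^{1/t}$ over $t\ge1$ and $f\in\mathcal R_t$ with $\|f\|_\Sigma\le1$ equals $1$. This is the Siciak–Zaharjuta theorem for the ample divisor $D$ [13, 17].
- **(F3)** The graded algebra $\mathcal R=\bigoplus_{t\ge0}\mathcal R_t$ is finitely generated. Every homomorphism $\phi:\mathcal R\to\mathbb C$ is evaluation at a point of the cone over $\mathcal X$. Thus there are $q\in\mathcal X$ and $\sigma\ge0$ with $|\phi(f)|=\sigma^t|f|_t(q)$ on each $\mathcal R_t$.

Define the finite set
$$Z=\{q\in\mathcal X:\ |b\lambda^j|_2(q)=0\text{ for }0\le j\le2r\}.$$
Since
$$\max_{j\le rt}|b\lambda^j|_t=\Big(\max_{j\le r}|b\lambda^j|_1\Big)\Big(\max_{j\le r}|\lambda^j|_1\Big)^{t-1},\tag{5}$$
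the set $Z$ is the common zero set of the elements $b\lambda^j\in\mathcal R_t$, $j\le rt$, for every $t\ge2$.

### 4.2 The Optimal Rate

**Theorem 5.** *For scalar state feedback with algebraic analytic symbols, $b\not\equiv0$ and integer $r\ge1$,*
$$\rho_r=\inf_{m\ge1}\ \inf_{p_1,\dots,p_m\in\mathcal P_r}\ \max_{q\in Z}\ \Big(\prod_{i=1}^m|a+bp_i|_1(q)\Big)^{1/m}.\tag{6}$$
*Every larger rate is achieved by a periodic $r$-hop graph filter. If $a$ and $b$ are rational, then*
$$\rho_r=\max_{q\in Z_0}|a|_1(q),\qquad Z_0=\{q:\ |b\lambda^j|_1(q)=0\text{ for }0\le j\le r\}.\tag{7}$$

Formula (7) is a Hautus test at *complex* graph frequencies, discounted by the Green's function.

*Proof.* Let $\rho_*$ be the right side of (6). The responses of (1) satisfy $X_0=1$ and
$$X_{t+1}=(a+bP_{t,t})X_t+\sum_{s<t}bP_{t,s}X_s.$$
For $s<t$, the function $bP_{t,s}$ lies in $\mathcal R_{t-s+1}$ and vanishes on $Z$ by (5). By induction, $X_t\in\mathcal R_t$ and
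$$|X_t|_t=\prod_{s<t}|a+bP_{s,s}|_1\quad\text{on }Z.$$
By (F1), $\|X_t\|_\Sigma\ge\rho_*^t$. So $\rho_r\ge\rho_*$. Appendix B constructs a periodic controller for every $\rho>\rho_*$.

Now let $a,b$ be rational. On $Z_0\subset Z$ we have $|a+bp|_1=|a|_1$ for all $p\in\mathcal P_r$. At each $q\in Z\setminus Z_0$, some $p\in\mathcal P_r$ makes $a+bp\in\mathcal R_1$ vanish. For finite $q$, choose a real affine $p$ with $p(q)=-(a/b)(q)$. For $q=\infty$, choose a real multiple of $\lambda^r$. A list containing these polynomials gives (7). ∎

### 4.3 Sparse Plants and Nonlinear Controllers

A *general $r$-hop controller* lets $u_i(t)$ be any deterministic function of the values $x_j(s)$ with $s\le t$ and $\operatorname{dist}(i,j)\le r(t-s+1)$. The function may depend on the graph, the node and the time. This includes recurrent graph neural networks with $r$ message-passing rounds per step.

**Corollary 6.** *Let $a$ and $b\not\equiv0$ be real polynomials, and let $r\ge1$ be an integer. Put $\nu=\max(\deg a,\ r+\deg b)$ and $\varphi(\mu)=\max_\pm|\mu\pm\sqrt{\mu^2-1}|$. Let $a_\infty$ be the leading coefficient of $a$ if $\deg a>r+\deg b$, and zero otherwise. Then*
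$$\rho_r=\max\Big\{\frac{|a_\infty|}{2^{\nu}},\ \max_{\mu\in\mathbb C:\ b(\mu)=0}\frac{|a(\mu)|}{\varphi(\mu)^{\nu}}\Big\}.\tag{8}$$
*No general $r$-hop controller achieves a smaller rate, even if (2) is required only on cycles.*

*Proof.* Here $D$ is supported at $\infty$ and $e^G=\varphi^\nu$, so (7) becomes (8).

For the converse, let $S$ be half the adjacency matrix of a cycle, and suppose that (2) holds. The zero initial state stays at zero. The inputs it produces therefore lie in the kernel of $b(S)$, and we may subtract them from the controller.

Start from a unit impulse at node $0$. By induction, $x(t)$ is supported within distance $\nu t$ of that node, and $u(t)$ within distance $\nu t+r$. Fix $t$ and take $N>2\nu t+1$. For $s<t$, the Laurent polynomials $\hat x_s(\omega)=\sum_ix_i(s)\omega^i$ and $\hat u_s(\omega)=\sum_iu_i(s)\omega^i$ satisfy
$$\hat x_{s+1}=a(\lambda)\hat x_s+b(\lambda)\hat u_s,\qquad \lambda=(\omega+\omega^{-1})/2.$$

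If $b(\mu)=0$, evaluate at the point $\omega$ with $\lambda=\mu$ and $|\omega|=\varphi(\mu)$. This gives
$$|a(\mu)|^t=|\hat x_t(\omega)|\le\sqrt{2\nu t+1}\ \varphi(\mu)^{\nu t}\,\|x(t)\|.$$
If $a_\infty\neq0$, the inputs never reach the outermost node, so $x_{\nu t}(t)=(a_\infty/2^\nu)^t$. Letting $t\to\infty$ in (2) proves both bounds. ∎

## 5 Examples

### 5.1 A Sparse Plant That Needs Many Hops

Let $a=2$ and $b=\lambda^2+\eta^2$ with $\eta>0$. The plant couples only nodes at most two hops apart, and $\rho_c=0$. By Corollary 6,
$$\rho_r=2e^{-(r+2)\operatorname{arsinh}\eta}.$$
Uniform stabilization is possible exactly when $r+2>\log2/\operatorname{arsinh}\eta$. For $\eta=0.01$, it takes $68$ hops per step, for linear and nonlinear controllers alike.

If $a$ is replaced by $2e^{\epsilon\lambda}$ with any $\epsilon\ne0$, Theorem 1 gives $\rho_r=0$ for all $r>0$. This has a price. For $\eta=0.01$, one hop and a fixed rate $\rho<1$, the periods or the taps must become unbounded as $\epsilon\to0$. Otherwise a limit of these controllers would contradict (8).

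### 5.2 An Explicit One-Hop Controller

Let $a=\kappa e^{\tau\lambda}$ and $b=1$, with $\kappa,\tau>0$. Hermite's classical approximation of the exponential makes the construction explicit.

Take the divided difference of $z\mapsto e^{\tau\lambda z}$ at the nodes $s=0,\dots,T$, where node $s$ has multiplicity $T-s+1$. Its order is $m=T(T+3)/2$, so it is bounded on $\Sigma$ by $\tau^me^{\tau T}/m!$. It has the form $\sum_sq_s(\lambda)e^{s\tau\lambda}$, where $\deg q_s\le T-s$ and
$$q_T=\prod_{k=1}^Tk^{-(k+1)}\ge T^{-m}.$$

Multiplying by $\kappa^T/q_T$ gives a function $X_T=a^T+\sum_{s<T}\tilde q_sa^s$. It is the response of the one-hop controller that waits and then applies $u(T-1)=\sum_{s<T}\tilde q_s(S)x(s)$. Since $m!\ge(m/e)^m$,
$$\|X_T\|_\Sigma\le(\kappa e^\tau)^T\Big(\frac{2e\tau}{T+3}\Big)^{T(T+3)/2}.$$
A period of order $1+\tau+\log^+\kappa$ therefore stabilizes this plant on every graph.

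### 5.3 Comparison with Time-Invariant Filters

The controllers of [1] are built from filters $\boldsymbol\Phi_x,\boldsymbol\Phi_u$ of degree less than $F$ in $\lambda$, with taps in $z^{-1}\mathcal{RH}_\infty$. The resulting loop has the return difference
$$1+\boldsymbol\Delta=(z-a)\boldsymbol\Phi_x-b\boldsymbol\Phi_u.$$
Internal stability of their system level realization requires it to have no zeros in $|z|\ge1$, including $z=\infty$. The small-gain test of [1] is sufficient for this.

**Proposition 7.** *Let $a=\kappa e^\lambda$ and $b=1$. For every $F$ there is $\kappa_F$ such that, if $\kappa>\kappa_F$, no such pair makes $1+\boldsymbol\Delta$ zero-free in $|z|\ge1$ (including $\infty$) for all $\lambda\in\Sigma$. The orders of the taps are unrestricted.*

*Proof.* Regard $1+\boldsymbol\Delta$ as a holomorphic function $\psi$ of $1/z$ in the unit disc, with values in the span of $\lambda^j$ and $\lambda^je^\lambda$, $j<F$. Declare this basis orthonormal. A nonzero real element of the span has fewer than $2F$ real zeros. Evaluation at $4F-1$ fixed distinct points of $\Sigma$ therefore defines hyperplanes in general position in $\mathbb P^{2F-1}$.

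If $1+\boldsymbol\Delta$ is zero-free, then $\psi$ omits these hyperplanes. By Dufresnoy's theorem [18], maps from the disc to $\mathbb P^d$ that omit $2d+1$ fixed hyperplanes in general position form a normal family. Hence $\|\psi(0)\wedge\psi'(0)\|/\|\psi(0)\|^2\le\kappa_F$ for some $\kappa_F$.

On the other hand, $\psi(0)$ is a nonzero polynomial $p$, and $\psi'(0)$ is $-\kappa e^\lambda p$ plus a polynomial. So this ratio is at least $\kappa$. ∎

## 6 Conclusion

For generically minimal analytic GSSs with a transcendental Markov parameter, any positive communication rate recovers the centralized decay rate. For scalar algebraic GSSs, the optimal rate of graph filters is set by finitely many complex frequencies. For scalar polynomial GSSs, nonlinear controllers cannot improve on it.

Our general constructions give no explicit bounds on the period or the transient, and their LQR cost per node is bounded but need not be small. Quantifying these costs remains open, as does extending Theorem 5 to multivariable subsystems.

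## Appendix

### A. Proof for Proposition 4

We use standard facts about subharmonic functions [19]. The abbreviation q.e. means outside a polar set, and a star denotes upper semicontinuous regularization.

For $s>1$, let $E_s$ be the ellipse with foci $\pm1$ whose semi-axes sum to $s$. If $q$ is holomorphic on and inside $E_s$ and its first $m$ Chebyshev coefficients vanish, then
$$\|q\|_\Sigma\le\frac{2s^{-m}}{1-1/s}\,\|q\|_{E_s}.\tag{9}$$

Let $Y=\{(\lambda,z)\in U\times\mathbb C:\chi(\lambda,z)=0\}$. Write $Y_E$ for its part over $\lambda\in E$, and put $\Gamma=Y_\Sigma$. Let $\Omega$ be $U\setminus\Sigma$ with the zeros of the discriminant of $\chi$ removed.

By Lemma 3(b), near $(\lambda_0,z_0)$ the curve $Y$ expresses $\lambda-\lambda_0$ as $(z-z_0)^\ell$ times a nonvanishing function. So the roots are distinct on a small circle about $\lambda_0$ and are permuted cyclically along it. It follows that the discriminant has finitely many zeros in $U$ and that $Y_\Omega$ is a *connected* Riemann surface.

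Dividing a polynomial $Q(\lambda,z)$ by $\chi$ leaves a remainder $\sum_{i<\ell}q_i(\lambda)z^i$, which depends linearly on $Q$. If $Q\ne0$, the remainder is nonzero. Otherwise all roots of $\chi$ would be algebraic, contrary to Lemma 3(a).

Define the extremal function
$$V(\lambda,z)=\sup\Big\{\tfrac1k\log|Q(\lambda,z)|:\ k\ge1,\ \deg Q\le k,\ \|Q\|_\Gamma\le1\Big\}\in[0,\infty].$$
It is lower semicontinuous, and testing with the coordinate functions shows that $H_L=\{V\le L\}$ is bounded. So $H_L$ is compact. Steps 1–3 show that $V=\infty$ on $Y_{E_s}$ for some ellipse $E_s\subset\Omega$, and Step 4 deduces the proposition.

**Step 1: The fiber of $H_L$ over $\lambda$ is finite for q.e. $\lambda$.** This is Bishop's argument [15], with polar sets in place of null sets.

For $d,j\ge1$, choose $Q\neq0$ of degree at most $d$ in $\lambda$ and $j$ in $z$ such that the first $\lfloor dj/\ell\rfloor$ Chebyshev coefficients of every $q_i$ vanish. This is possible because there are at most $dj$ conditions on $(d+1)(j+1)$ unknowns. Normalize the largest coefficient of $Q$ to have modulus one. The $q_i$ are then at most exponential in $d+j$ on $U$. So (9) gives
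$$\|Q\|_\Gamma\le c^{d+j}\theta^{dj},$$
with $c$ and $\theta<1$ independent of $d,j$.

Expand $Q$ in powers of $z$, and let $\pi_{d,j}(\lambda)$ be a coefficient that itself has a coefficient of modulus one. Put
$$u_j=\Big(\limsup_{d\to\infty}\tfrac1d\log|\pi_{d,j}|\Big)^*.$$
Then $u_j$ is subharmonic, is at most $\log^+|\lambda|$, and equals the limsup q.e. The Mahler measure of $\pi_{d,j}$ is at least $2^{-d}$. By Fatou's lemma, the mean of $u_j$ on the unit circle is therefore at least $-\log2$. Hence $u=\sum_jj^{-2}u_j$ is subharmonic and not identically $-\infty$.

Suppose that the fiber of $H_L$ over $\lambda$ is infinite. On it, $|Q|\le(ce^L)^{d+j}\theta^{dj}$. Lagrange interpolation at $j+1$ of its points gives
$$\limsup_{d\to\infty}\tfrac1d\log|\pi_{d,j}(\lambda)|\le\log c+L+j\log\theta$$
for every $j$. Since $\sum1/j$ diverges, $u=-\infty$ at q.e. such $\lambda$. These points thus form a polar set.

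**Step 2: On $Y_\Omega$, $-V$ agrees q.e. with a function that is subharmonic or identically $-\infty$.** Let
$$K=\{(t,t\lambda,tz):\ |t|=1,\ (\lambda,z)\in\Gamma\}\subset\mathbb C^3.$$
The polynomial hull $\widehat K$ of this circled set is determined by homogeneous polynomials. So for $t\ne0$, the point $(t,t\lambda,tz)$ lies in $\widehat K$ exactly when $\log|t|\le-V(\lambda,z)$.

We use Rossi's local maximum principle [20, §2.1]: if $E\subset\widehat K\setminus K$ is compact and $f$ is holomorphic near $E$, then $\max_E|f|$ is attained on the boundary of $E$ relative to $\widehat K$.

Fix a disc $\mathbb D\subset\Omega$, a holomorphic root $\zeta(\lambda)$ of $\chi$ on it, and an integer $L\ge1$. Put $\psi(\lambda)=-V(\lambda,\zeta(\lambda))$. Call a pair $(\mathbb D',\delta)$ *admissible* if

- $\mathbb D'$ is a disc with rational center and radius and with closure in $\mathbb D$;
- $\delta\in(0,1)$ is rational;
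- $V(\lambda,z)>L$ whenever $\lambda\in\overline{\mathbb D'}$ and $|z-\zeta(\lambda)|=\delta$.

For such a pair and $j=1,2,\dots,\infty$, define on $\mathbb D'$
$$\psi_j(\lambda)=\max\Big\{-L,\ \max_{|z-\zeta(\lambda)|\le\delta}\Big(-V(\lambda,z)+\tfrac1j\log|z-\zeta(\lambda)|\Big)\Big\},$$
omitting the logarithm when $j=\infty$. These functions are upper semicontinuous.

To see that they are subharmonic, let $\phi$ be a polynomial with $\psi_j\le\operatorname{Re}\phi$ on the boundary of a closed disc $\mathbb D''\subset\mathbb D'$. Then $\operatorname{Re}\phi\ge-L$ on $\mathbb D''$. Consider the compact set
$$E=\{(t,t\lambda,tz)\in\widehat K:\ \lambda\in\mathbb D'',\ |z-\zeta(\lambda)|\le\delta,\ |t|\ge e^{-L}\},$$
which misses $K$. By admissibility, each point of its relative boundary has $\lambda\in\partial\mathbb D''$ or $|t|=e^{-L}$. In both cases,
$$\big|(te^{-\phi(\lambda)})^j(z-\zeta(\lambda))\big|\le1.$$
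Rossi's principle extends this bound to $E$, which gives $\psi_j\le\operatorname{Re}\phi$ on $\mathbb D''$. For $j=\infty$, use the function $te^{-\phi(\lambda)}$ instead.

As the finite index $j$ grows, $\psi_j$ increases to
$$\psi_+(\lambda)=\max\Big\{-L,\ \sup_{0<|z-\zeta(\lambda)|\le\delta}-V(\lambda,z)\Big\}.$$
Hence $\psi_+=\psi_+^*$ q.e. Also, $\psi_\infty=\max(\psi,\psi_+)$.

Discard the polar set of Step 1 and the sets $\{\psi_+\ne\psi_+^*\}$ for the countably many admissible pairs. At any remaining $\lambda_1\in\mathbb D$, the fiber of $H_L$ is finite. Choose a rational $\delta$ such that it has no point with $0<|z-\zeta(\lambda_1)|\le\delta$. By compactness of $H_L$, some $\mathbb D'\ni\lambda_1$ makes the pair admissible.

For this pair $\psi_+^*(\lambda_1)=-L$, so $\psi_+<1-L$ near $\lambda_1$. There,
$$\max(\psi,1-L)=\max(\psi_\infty,1-L)$$
is subharmonic. Thus the bounded function $\max(\psi,1-L)$ is subharmonic off a relatively closed polar set. By removability, it agrees q.e. with a subharmonic function on $\mathbb D$.

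These functions decrease with $L$. Their limit is subharmonic or identically $-\infty$, and it equals $\psi$ q.e. Two such functions that agree q.e. coincide, so the local limits glue to a function $\tilde\psi$ on $Y_\Omega$. Connectedness of $Y_\Omega$ gives the claim.

**Step 3: $\tilde\psi\equiv-\infty$.** Suppose not, and take a compact ring of ellipses $E_s$ inside $\Omega$. By the Riesz decomposition and Cartan's estimate [21, Lecture 11], a subharmonic function is bounded below on a compact set outside discs whose radii have arbitrarily small sum. Polar sets can be covered by such discs as well. Some ellipse $E_s$ in the ring misses all these discs, so $V\le L$ on $Y_{E_s}$ for some finite $L$.

The roots of $\chi$ are distinct over $E_s$. Lagrange interpolation therefore gives, whenever $\deg Q\le k$,
$$\max_i\|q_i\|_{E_s}\le c\,e^{Lk}\max_i\|q_i\|_\Sigma,$$
with $c$ independent of $Q$ and $k$.

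By counting dimensions, choose $Q\ne0$ of degree at most $k$ such that the first $\lfloor k^2/(2\ell)\rfloor$ Chebyshev coefficients of every $q_i$ vanish. For large $k$, the last inequality and (9) force all $q_i$ to be zero. This is a contradiction.

Thus $V=\infty$ q.e. on $Y_\Omega$. Since polar sets have zero length, we can fix an ellipse $E_s\subset\Omega$ with $V=\infty$ on all of $Y_{E_s}$.

**Step 4: Approximation.** We follow the Oka–Weil method. Fix $R>8$. By compactness of $Y_{E_s}$, and after taking powers, there are polynomials $h=(h_1,\dots,h_J)$ with a common degree bound $d\ge1$ such that
$$\|h_i\|_\Gamma\le1,\qquad \max_i|h_i|>R^d\ \text{ on }Y_{E_s}.$$

Let $\Pi=\mathbb C^2\times\{w\in\mathbb C^J:|w_i|<R^d\text{ for all }i\}$. Take the graph of $h$ over the part of $Y$ inside $E_s$, and intersect it with $\Pi$. By the second inequality, this is a closed analytic subset of $\Pi$.

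By Cartan's Theorem B [22], the function $f(\lambda)$ on this subset extends to a holomorphic function $\tilde f$ on $\Pi$. By the open mapping theorem for Fréchet spaces, for any fixed compact $\Pi'\subset\Pi$ we may arrange $\|\tilde f\|_{\Pi'}\le c\|f\|_U$, with $c$ independent of $f$.

Choose a smaller ellipse $E_{s'}\subset\Omega$ such that $|h_i|\le2$ on $Y_{E_{s'}}$. For $(\lambda,z)\in Y_{E_{s'}}$ and $|\omega|\le R/4$, the points $(\omega\lambda,\omega z,\omega^dh(\lambda,z))$ form a compact set $\Pi'\subset\Pi$. Expand
$$\tilde f\big(\omega\lambda,\omega z,\omega^dh(\lambda,z)\big)=\sum_{j\ge0}Q_j(\lambda,z)\,\omega^j.$$
Each $Q_j$ is a polynomial of degree at most $j$. At $\omega=1$ the left side equals $f(\lambda)$. With $Q=\sum_{j\le k}Q_j$, Cauchy's estimates give
$$|f-Q|\le 2c\,(4/R)^{k+1}\|f\|_U\quad\text{on }Y_{E_{s'}}.$$

On $E_{s'}$, the matrix $M(\lambda)$ has simple eigenvalues and bounded spectral projections. So the same bound holds for $f(\lambda)I-Q(\lambda,M(\lambda))$, up to a constant independent of $f$ and $k$. The maximum principle extends it to $\Sigma$. Finally, take real parts of the coefficients of $Q$, and choose $R\ge4/\varepsilon$. ∎

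### B. Proof of Achievability in Theorem 5

Fix $\rho>\rho_*$.

**Step 1: A cyclic feedback.** Choose $p_1,\dots,p_m\in\mathcal P_r$ such that
$$h=\prod_{i=1}^m(a+bp_i)\in\mathcal R_m\quad\text{satisfies}\quad|h|_m<\rho^m\text{ on }Z.$$
By repeating the list and padding it with zeros, we may take $m$ to be any sufficiently large integer. We claim that a small perturbation also ensures:

(i) $h$ and the elements $1,\lambda,\dots,\lambda^r$ of $\mathcal R_1$ have no common zero;

(ii) $\mathbb C(\lambda,h)=\mathbb C(\lambda,a,b)$.

The elements $\lambda^j\in\mathcal R_1$ have finitely many common zeros. At each of them, $a$ or some $b\lambda^j$ does not vanish, by the definition of $D$. So (i) holds for generic $p_i$.

For (ii), take an unramified fiber of $\lambda$ on which $a,b$ are finite, $b\ne0$, and the pairs $(a,b)$ are distinct. Choose $m$ so that no ratio $b(q)/b(q')\ne1$ on this fiber is an $m$-th root of unity. The polynomials $\prod_i(a(q)+b(q)s_i)$ in $s_1,\dots,s_m$ are then distinct for distinct $q$, because their coefficients include $b(q)^m$ and $a(q)b(q)^{m-1}$. So a generic $h$ separates the fiber, which gives (ii).

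**Step 2: The available filters.** Let $\mathcal R'\subset\mathcal R$ be the graded subalgebra generated by $1,\dots,\lambda^r\in\mathcal R_1$ and $h\in\mathcal R_m$. Then
$$\mathcal R'_{km}=\operatorname{span}\{\lambda^jh^s:\ 0\le s\le k,\ 0\le j\le rm(k-s)\}.$$

By (i), (F3) and the Nullstellensatz, the quotient of $\mathcal R$ by the ideal of these generators is finite-dimensional. The graded Nakayama lemma then shows that $\mathcal R$ is a finite $\mathcal R'$-module. By (ii), the two algebras have the same fraction field. Clearing the denominators of finitely many module generators, and taking a nonzero homogeneous component, gives a homogeneous $\Delta\ne0$ with $\Delta\mathcal R\subset\mathcal R'$.

**Step 3: A response that vanishes where $\Delta$ does.** Let $q\notin Z$. By (5), some $b\lambda^j\in\mathcal R_1$ with $j\le r$ and some $b\lambda^{j'}\in\mathcal R_2$ with $j'\le 2r$ do not vanish at $q$. For real $s,s',s''$, the function
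$$(a+s'b\lambda^j)(a+sb\lambda^j)+s''b\lambda^{j'}$$
is a two-step response. In a local trivialization, its value at $q$ is $(\alpha+s'\beta)(\alpha+s\beta)+s''\beta'$ with $\beta,\beta'\ne0$.

This value can be made zero. If $\alpha/\beta$ is real, take $s=-\alpha/\beta$ and $s''=0$. Otherwise, choose $s$ so that $\beta(\alpha+s\beta)$ and $\beta'$ are independent over $\mathbb R$, and solve for $s',s''$.

Running controllers in succession multiplies their responses. So there is a $t_0$-step response $\Psi\in\mathcal R_{t_0}$, with $t_0\ge2$, that vanishes at each zero of $\Delta$ outside $Z$ to at least the order of $\Delta$.

**Step 4: The controller.** Let $T=km+t_0$. Apply the static gains $p_1,\dots,p_m$ cyclically for $km$ steps, so that $x(ms)=h(S)^sx(0)$ for $s\le k$. Then run the controller with response $\Psi$. To its last input, add
$$\sum_{s=0}^kq_s(S)\,x(ms),\qquad \deg q_s\le r(T-ms).$$
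This satisfies (1) and gives $X_T=h^k\Psi+b\sum_sq_sh^s$.

Let $\mathcal J$ be the homogeneous ideal of $\mathcal R$ generated by the products of $\Delta$ with the elements $b\lambda^j\in\mathcal R_{t_0}$, $j\le rt_0$. By Step 2, every element of $h^k\Psi+\mathcal J_T$ has the above form with complex $q_s$. Taking real parts of their coefficients does not increase the norm on $\Sigma$. It therefore suffices to show that
$$\inf_{f\in\mathcal J_T}\|h^k\Psi+f\|_\Sigma=o(\rho^{km})\qquad(k\to\infty).\tag{10}$$

**Step 5: The estimate.** Embed $\mathcal R$ in the continuous functions on $\Sigma\times\{|\omega|=1\}$ by sending $f\in\mathcal R_t$ to $\omega^tf(\lambda)$. Let $\mathcal A$ be its uniform closure, and consider the closed ideal
$$\mathcal I=\{f\in\mathcal A:\ f\Psi\in\overline{\mathcal J}\}.$$

Let $\phi$ be a character of $\mathcal A$ that vanishes on $\mathcal I$. By (F3), $|\phi(f)|=\sigma^t|f|_t(q)$ on $\mathcal R_t$. Since $|\phi(f)|\le\|f\|_\Sigma$, (F2) gives $\sigma\le1$.

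Suppose that $q\notin Z$. Choose $j\le rt_0$ such that $b\lambda^j\in\mathcal R_{t_0}$ does not vanish at $q$. By the Riemann–Roch theorem, for large $t$ there is an $f\in\mathcal R_t$ that does not vanish at $q$ but vanishes at every other zero of $b\lambda^j\Delta$ to at least the same order. By Step 3, $b\lambda^j\Delta$ divides $f\Psi$ in $\mathcal R$. So $f\in\mathcal I$, which forces $\sigma=0$.

In every case, then, $|\phi(h)|\le\max_Z|h|_m<\rho^m$. The spectral radius formula in $\mathcal A/\mathcal I$ gives $\operatorname{dist}(h^k,\mathcal I)=o(\rho^{km})$, which is trivially true if $\mathcal I=\mathcal A$. Multiplying by $\Psi$ gives $\operatorname{dist}(h^k\Psi,\mathcal J)=o(\rho^{km})$.

Taking the Fourier coefficient of $\omega^T$ maps $\mathcal J$ onto $\mathcal J_T$ and does not increase norms. This proves (10). Hence some real response has $\|X_T\|_\Sigma\le\rho^T$, and Remark 1 completes the proof. ∎
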